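# UNCROSSING PROCESSES WITH A PRESCRIBED OUTCOME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karzanov proved that a weighted subfamily of a cross-closed family of cuts can be made laminar in a number of uncrossing steps that is polynomial and independent of the weights. We show that this fails when the laminar outcome is prescribed, even for $T$-cuts. On 27 points there are attainable outcomes that require a number of steps linear in the total weight, which matches the trivial upper bound up to a constant factor. When the ground set is part of the input and weights are written in binary, deciding whether a given laminar outcome is attainable is NEXP-complete. Both results also hold if one prescribes only lower bounds on the final edge loads.

## 1. INTRODUCTION

Let $V$ be a set of $n$ points. A *cut* is a partition of $V$ into two nonempty sides, and we name it by either side. Cuts $X,Y$ *cross* if $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ are all nonempty. A *weighting* $f$ gives each cut a nonnegative number. It is *laminar* if no two cuts in its support cross. We write $\|f\|$ for the total weight, counting each cut once. The *load* $c_f(uv)$ of an edge of the complete graph on $V$ is the total weight of the cuts separating $u$ and $v$.

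A *step* of *size* $a$ consists of the following operations:

(i) take crossing cuts $X,Y$ and real numbers $0<a\le\min\{f(X),f(Y)\}$ and $0\le b\le a$;

(ii) subtract $a$ from the weights of $X$ and $Y$;

(iii) add $b$ to the weights of $X-Y$ and $Y-X$, and $a-b$ to those of $X\cap Y$ and $X\cup Y$.

A step preserves $\|f\|$ and increases no load. It is *integral* if $a$ and $b$ are integers. The steps of *type 2* in [K1] are the integral steps with $a=\min\{f(X),f(Y)\}$. Those of *type 1* also satisfy $b\in\{0,a\}$.

Let $T\subseteq V$ have even cardinality. A cut $X$ is a *$T$-cut* if $|X\cap T|$ is odd. When two $T$-cuts cross, exactly one of the two pairs in (iii) consists of $T$-cuts, so the $T$-cuts are cross-closed in the sense of [K1]. A *$T$-process* is a sequence of steps of type 1 that uses only $T$-cuts. Its only freedom is the choice of the crossing pair at each step.

By Theorem 2 of [K1], an integer weighting of $m$ members of a cross-closed family can be made laminar, within that family, by a number of steps of type 1 polynomial in $n$ and $m$. Different processes may end at different laminar weightings. It is therefore natural to ask whether every attainable outcome is attainable quickly, or at least whether the attainable outcomes can be recognized efficiently. Both answers are negative.

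**Theorem 1.** *For every positive integer $M$ there are a set $V$ of 27 points, an even subset $T$, and integer weightings $f,g$ of $T$-cuts with the following properties. The support of $f$ has ten cuts, $\|f\|=8M+2$, and $g$ is laminar. Some $T$-process leads from $f$ to $g$. Every sequence of steps from $f$ to $g$ has at least $M$ steps, even if arbitrary cuts and real values of $a$ and $b$ are allowed.*

**Theorem 2.** *The following problem is NEXP-complete. Given $V$, $T$ and integer weightings $f,g$ of $T$-cuts, with $g$ laminar, decide whether a $T$-process leads from $f$ to $g$. Here supports are listed and weights are written in binary. The problem remains NEXP-complete if one allows all steps of type 1, all steps of type 2 with $b$ chosen freely, or all integral steps.*

Since NP $\ne$ NEXP, attainability has no polynomially checkable certificates. One might hope to do better by asking only that the loads stay above given demands. This does not help.

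**Corollary.** *Both theorems remain true if $g$ is replaced by a nonnegative integer function $\mu$ on the edges, and the sequence is required to end at some laminar weighting $g'$ with $c_{g'}\ge\mu$.*

**Remark.** Polynomial uncrossing by unions and intersections is due to Hurkens, Lovász, Schrijver and Tardos [HLST]. For cross-closed families, Karzanov [K2] obtained $O(n^4m)$ steps. Hirai [H] improved this to $O(n^3m)$ and extended it to skew-supermodular functions. These results leave the outcome free, and we know of no published lower bound for a prescribed laminar outcome.

Three ideas below have precedents. A small reusable weight that limits the speed of a process is familiar from continuous Petri nets [FH]. Copying ground elements to simplify a set system is used for polymatroid bounds in [IMNPS]. Our circuit gadgets follow the style of reconfiguration reductions [HD, GKMP].

We shall need two elementary facts.

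(1.1) *A sequence of integral steps starting at $f$ has at most $n^2\|f\|/8$ steps.*

(1.2) *If $g,g'$ are laminar, $\|g'\|=\|g\|$ and $c_{g'}\ge c_g$, then $g'=g$.*

Statement (1.1) is the finiteness argument of [K1]. The sum of the loads is at most $n^2\|f\|/4$, and a step decreases it by at least $2a$. Theorem 1 shows that this bound has the right order in $\|f\|$ even for a shortest sequence to a given outcome. Duplicating a point gives the same conclusion for every fixed $n\ge27$. We do not determine the dependence on $n$.

To prove (1.2), fix distinct points $u,v$. The sides avoiding $u$ of the cuts of $g'$ are pairwise nested or disjoint. So $V-u$ has a linear order that starts with $v$ and makes all these sides intervals. Close this order through $u$ to a Hamiltonian cycle $C$. Every cut of $g'$ separates exactly two edges of $C$, and every cut separates at least two. Hence
$$2\|g'\|=c_{g'}(C)\ge c_g(C)\ge2\|g\|,$$
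which forces $c_{g'}(uv)=c_g(uv)$. A laminar weighting is determined by its loads [B], so $g'=g$.

The Corollary follows from the theorems by taking $\mu=c_g$ and using (1.2). Membership in NEXP, for all the problems above, follows from (1.1) by guessing the sequence.

## 2. PROOF OF THEOREM 1

We first show that the laminarity of the target and the parity condition can be arranged afterwards. Let $\varphi$ be a nonnegative weighting of the subsets of a finite set $U$. Here a set is not identified with its complement. A *move* of size $a$ takes incomparable sets $X,Y$ of weight at least $a>0$, subtracts $a$ from both weights, and adds $a$ to the weights of $X\cap Y$ and $X\cup Y$. It is *full* if $a$ is the smaller of the two weights. We write $[X]$ for weight one on $X$, and $X+u$ for $X\cup\{u\}$.

**Lemma 2.1.** *Let $\varphi,\psi$ be nonzero integer weightings of subsets of $U$, and let $\mathcal Z$ be the support of $\psi$. Suppose that some $s\in U$ lies in all sets of both supports, that $U\notin\mathcal Z$, and that*
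$$\sum_{X\ni u}\varphi(X)=\sum_{X\ni u}\psi(X)\quad\text{for all }u\in U.\tag{1}$$
*One can construct in polynomial time $V$, $T$ and integer weightings $f,g$ of $T$-cuts such that $g$ is laminar, $|V|=1+|U|+\sum_{Z\in\mathcal Z}|Z|$, $\|f\|=2\|\varphi\|$, and:*

*(a) if full moves lead from $\varphi$ to $\psi$, then a $T$-process leads from $f$ to $g$;*

*(b) if $k$ steps lead from $f$ to $g$, then at most $k$ moves lead from $\varphi$ to $\psi$, and these have integer sizes if the steps are integral.*

*Proof.* For $Z\in\mathcal Z$ take a new copy $Z^\circ=\{(u,Z):u\in Z\}$. Let $V_0$ be the union of $U$ and these copies, and put $V=V_0+r$ for a new point $r$. We name cuts by their sides avoiding $r$. Let $\pi:V_0\to U$ fix $U$ and send $(u,Z)$ to $u$. Define
$$\hat X=\pi^{-1}(X),\qquad S_Z=(V_0-\hat Z)\cup Z^\circ,$$
$$f=\sum_X\varphi(X)[\hat X]+\sum_{Z\in\mathcal Z}\psi(Z)[S_Z],\qquad g=\sum_{Z\in\mathcal Z}\psi(Z)\bigl([Z^\circ]+[V_0]\bigr).$$
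The copies are disjoint, so $g$ is laminar. Equation (1) for $u=s$ gives $\|\varphi\|=\|\psi\|$, so $\|f\|=2\|\varphi\|$.

Let $T$ consist of $r$ and all points $(s,Z)$, together with $s$ if $|\mathcal Z|$ is even. Then $|T|$ is even. If $s\in X$, then $\hat X$ contains all of $T-r$. Each of $S_Z$ and $Z^\circ$ contains exactly one point of $T$. So all these sets are $T$-cuts.

(a) All sets arising from $\varphi$ contain $s$. If two of them, $X$ and $Y$, are incomparable, then $\hat X$ and $\hat Y$ cross. No $S_Z$ has the form $\hat X$, since it contains $(s,Z)$ but not $s$. Thus full moves lift to steps of a $T$-process, which reaches
$$\sum_{Z\in\mathcal Z}\psi(Z)\bigl([\hat Z]+[S_Z]\bigr).$$
The cuts in this sum are distinct, and none occurs in $g$. As $Z\ne U$, the cuts $\hat Z$ and $S_Z$ cross. Their intersection is $Z^\circ$ and their union is $V_0$. One further step for each $Z$ gives $g$.

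(b) By (1), the quantity $\sum f(X)|X|$ has the same value for $f$ and $g$. A step on sides $X,Y$ avoiding $r$ decreases it by $2b|X\cap Y|$. Hence $b=0$ at every step.

Under $\pi$, the weightings $f$ and $g$ become $\varphi+\|\varphi\|[U]$ and $\psi+\|\varphi\|[U]$. So $\sum f(X)|\pi(X)|$ also has the same value at both ends. We have
$$\pi(X\cup Y)=\pi(X)\cup\pi(Y),\qquad \pi(X\cap Y)\subseteq\pi(X)\cap\pi(Y).$$
Thus this quantity never increases, and the inclusion must be an equality at every step. Consequently a step projects to a move of the same size if $\pi(X),\pi(Y)$ are incomparable, and changes nothing otherwise. No move takes weight from $U$, so the term $\|\varphi\|[U]$ can be omitted. □

**Lemma 2.2.** *Let $U=\{s,p,p',q,q',x,y\}$ and $K=\{s,p,p'\}$. Put*
$$A_1=\{s,p,x\},\quad A_2=\{s,p',x,y\},\quad B_1=K+q+y,\quad B_2=K+q',$$
$$\varphi=[K]+M\bigl([A_1]+[A_2]+[B_1]+[B_2]\bigr),$$
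$$\psi=[K]+M\bigl([A_1-x]+[A_2-y]+[B_1+x]+[B_2+y]\bigr).$$
*Then full moves lead from $\varphi$ to $\psi$, and every sequence of moves from $\varphi$ to $\psi$ has length at least $M$.*

*Proof.* Let the set of weight one meet $A_1,A_2,B_1,B_2$ in turn. It becomes $K+x$, then $K+x+y$, then $K+y$, and then $K$ again. The other sets produced are $A_1-x$, $A_2-y$, $B_1+x$ and $B_2+y$. These moves are full, and $M$ such rounds give $\psi$.

Now consider any sequence from $\varphi$ to $\psi$. Call $X\cap\{p,p',q,q'\}$ the *trace* of $X$. The initial traces are
$$\{p\},\quad\{p'\},\quad\{p,p'\},\quad\{p,p',q\},\quad\{p,p',q'\}.$$
The only incomparable pairs are the first two and the last two. The weight of the sets containing two given elements cannot decrease in a move. For $p,p'$, and also for $q,q'$, it is the same in $\varphi$ and $\psi$. This excludes a move on either incomparable pair of traces. By induction, every move involves nested traces and preserves the total weight of each trace. In particular,

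(2) the sets of trace $\{p,p'\}$ always have total weight one.

Within a minimal trace, the weight of the sets containing a given element cannot increase. Within a maximal trace it cannot decrease. Comparison with $\varphi$ and $\psi$ therefore shows that, at all times,

(3) every set of trace $\{p'\}$ contains $x$, no set of trace $\{p,p',q'\}$ contains $x$, and every set of trace $\{p,p',q\}$ contains $y$.

The weight of the sets of trace $\{p'\}$ containing $y$ must fall from $M$ to zero. It falls only when such a set meets a set of strictly larger trace that avoids $y$. By (3) this trace is not $\{p,p',q\}$. It is not $\{p,p',q'\}$ either, since the union would have that trace and contain $x$. So it is $\{p,p'\}$, and by (2) the move has size at most one. At least $M$ moves are needed. □

These weightings satisfy the hypotheses of Lemma 2.1. The five sets of $\psi$ have sizes $3,2,3,6,5$, so $|V|=1+7+19=27$. The weighting $f$ has ten cuts and total weight $8M+2$. Theorem 1 follows.

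## 3. PROOF OF THEOREM 2

We use the NEXP-complete problem Succinct Hamilton Path ([PY]; see also [P, Section 20.1]). Its input is a Boolean circuit computing adjacency in a graph $G$ on $\{1,\dots,N\}$, where $N=2^k$ and vertices are coded by $k$ bits. The question is whether $G$ has a Hamiltonian path.

By Lemma 2.1 it suffices to construct in polynomial time weightings $\varphi,\psi$ satisfying its hypotheses, with two properties. If $G$ has a Hamiltonian path, then full moves lead from $\varphi$ to $\psi$. If moves of integer sizes lead from $\varphi$ to $\psi$, then $G$ has a Hamiltonian path. This treats all the versions in the theorem at once.

We begin with a way of controlling the intermediate sets through the two ends of the sequence. A *clause* is a subset $C$ of the ground set, marked positive or negative. A set $X$ *violates* a positive clause if $C\cap X=\emptyset$, and a negative clause if $C\subseteq X$. Given a collection of clauses, the *defect* of $X$ is the set of clauses it violates. If two nested sets have the same defect, so does every set between them.

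**Lemma 3.1.** *Suppose that each defect has the same total weight in $\varphi$ and in $\psi$. Then in every move of a sequence from $\varphi$ to $\psi$, the two sets can be named $X,Y$ so that $X\cap Y$ has the defect of $X$, and $X\cup Y$ has the defect of $Y$.*

*Proof.* Let $\alpha(X)$ and $\beta(X)$ be the sets of positive and negative clauses violated by $X$. For a move on $X,Y$, write $I=X\cap Y$ and $O=X\cup Y$. Then
$$\alpha(O)=\alpha(X)\cap\alpha(Y),\qquad\alpha(I)\supseteq\alpha(X)\cup\alpha(Y).$$
So the weighted sum of $|\alpha|^2$ cannot decrease. It stays constant only if $\alpha(I),\alpha(O)$ equal $\alpha(X),\alpha(Y)$ in some order. Since its initial and final values agree, this holds at every move. The same argument applies to $\beta$, with $I$ and $O$ exchanged.

If neither naming works, then $\alpha(O)\subsetneq\alpha(I)$ and $\beta(I)\subsetneq\beta(O)$, and the two old sets have defects $(\alpha(I),\beta(O))$ and $(\alpha(O),\beta(I))$. Such a move of size $a$ decreases the weighted sum of $|\alpha||\beta|$ by
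$$a\bigl(|\alpha(I)|-|\alpha(O)|\bigr)\bigl(|\beta(O)|-|\beta(I)|\bigr)>0.$$
All other moves in the sequence preserve this sum. Its initial and final values agree, so no such move occurs. □

**Two digraphs.** We use the letters $*$, $(1,w)$ and $(2,w)$, where $1\le w\le N$. The digraph $D_1$ has vertices $(\ell,w)$ with $0\le\ell\le3N$, source $(0,1)$ and sink $(3N,1)$. It has an arc from $(\ell-1,w)$ to $(\ell,w')$ in the following cases:

- $\ell\le2N$ is odd and $w'=w$; the letter is $*$.
- $\ell\le2N$ is even, and either $\ell=2$ or $ww'$ is an edge of $G$; the letter is $(1,w')$.
- $\ell>2N$ and $w'=1$; the letter is $(2,\ell-2N)$.

Its walks from source to sink spell exactly the words
$$*,(1,w_1),*,(1,w_2),\dots,*,(1,w_N),(2,1),(2,2),\dots,(2,N)\tag{4}$$
for which $w_1,\dots,w_N$ is a walk in $G$.

The digraph $D_2$ has a source, a hub, a sink and vertices $1,\dots,N$. One arc, with letter $*$, goes from the source to the hub. For each $w$ there is an arc with letter $(1,w)$ from the hub to $w$, and an arc with letter $(2,w)$ from $w$ to the sink. Its walks from source to sink spell the words
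$$*,(1,w),(2,w).\tag{5}$$

Code letters by strings $\sigma\in\{0,1\}^h$, with $h=O(k)$. Let $\Omega=\{1,\dots,h\}\times\{0,1\}$ be a set of *wires*. An arc $e$ with letter $\sigma$ gets the set $\lambda(e)=\{(\ell,\sigma_\ell):\ell\le h\}$ if it belongs to $D_1$, and the complementary set of wires if it belongs to $D_2$. Thus

(6) arcs $e$ of $D_1$ and $e'$ of $D_2$ have the same letter if and only if $\lambda(e)\cap\lambda(e')=\emptyset$.

**A machine for each digraph.** We build a system of clauses that simulates walks in $D_i$. Its *coordinates* are the bits of a register $v$ for a vertex, the bits of a register $e$ for an arc, and three bits $p,y,t$. Each register has $O(k)$ bits. Coordinates are ground elements, and a coordinate has value one in a set when it belongs to that set. The *phase* is the triple $pyt$.

For each coordinate $z$ define a condition $E_z$ under which it may change.

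| $z$ | Condition $E_z$ |
|---|---|
| a bit of $e$ | $pyt=000$ |
| a bit of $v$ | $pyt=111$ |
| $y$ | $pt=11$; or $pt=00$ and $e$ is an arc with tail $v$ |
| $p$ | $yt=11$; or $yt=00$ and $e$ is an arc with head $v$ |
| $t$ | $py=01$; or $py=10$, $e$ is an arc and all wires of $\lambda(e)$ are present |

The permitted changes of phase form the cycle
$$000,\ 010,\ 011,\ 111,\ 101,\ 100,\ 000.\tag{7}$$

Give each coordinate $z$ a companion element $\bar z$, which stands for its negation. The condition $E_z$ does not depend on $z$ and is monotone in the wires. By De Morgan's laws we can construct for it a polynomial-size circuit of binary AND and OR gates, whose inputs are wires, other coordinates and their companions. Use disjoint sets of gates for different $z$, and let $o_z$ be the output gate, which feeds no gate. Every gate $\gamma$ is a ground element and has a companion $\bar\gamma$. Add one more element $d$.

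The negative clauses are
$$\{z,\bar z\},\qquad\{\gamma,\bar\gamma\},\qquad\{d\},\qquad\{y,d\},$$
for all coordinates $z$ and gates $\gamma$. The positive clauses are:

- $\{z,\bar z,o_z\}$ for every coordinate $z$;
- $\{\bar\gamma,j\}$ and $\{\bar\gamma,j'\}$ for every AND gate $\gamma$ with inputs $j,j'$;
- $\{\bar\gamma,j,j'\}$ for every OR gate $\gamma$ with inputs $j,j'$.

A *state* is a set of these elements and wires that violates no clause. It is *clean* if it contains no gate and no wire, and contains every $\bar\gamma$. A clean state contains exactly one of $z,\bar z$ for each $z$, so it is determined by its coordinates. The *initial* and *final* states are clean, have phase $000$ and $e=0$, and have $v$ equal to the source and the sink respectively.

**Lemma 3.2.** *Consider a sequence of states from the initial state to the final state, changing one element at a time. Suppose that $t$ enters only when $y$ is present and leaves only when $y$ is absent. Then the values of $e$ at the moments when $t$ leaves form a walk from source to sink. At each such moment the state contains $\lambda(e)$.*

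*Proof.* If a state contains $\gamma$, it avoids $\bar\gamma$. The gate clauses then show, by induction along the circuit, that $\gamma$ evaluates to true. If two states differ only in a coordinate $z$, both avoid $\bar z$, and hence both contain $o_z$. So $E_z$ holds whenever $z$ changes.

The phase therefore moves along (7). By hypothesis, the two edges that change $t$ are traversed only forwards. Just before $t$ enters, the last change of phase was from $000$ to $010$, so $e$ is an arc with tail $v$. The register $e$ then stays fixed until the phase returns to $000$. This happens through $100$, after $t$ has left, and requires $v$ to be the head of $e$. The register $v$ cannot change while $t$ is absent. This proves the first assertion, and the second is part of $E_t$. □

Conversely, a coordinate $z$ of a clean state can be flipped whenever $E_z$ can be met by adding wires. The procedure is as follows.

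(i) If $t$ is to leave in phase $101$, add the wires of $\lambda(e)$.

(ii) For each true gate $\gamma$ of the circuit for $E_z$, in topological order, remove $\bar\gamma$ and add $\gamma$.

(iii) Remove whichever of $z,\bar z$ is present, and add the other.

(iv) Undo (ii) and (i) in reverse order.

Every set along the way is a state, and the last one is clean. To *traverse* an arc, write it into $e$ and go once around (7), writing its head into $v$ in phase $111$.

Let $F(j)=\{\bar\gamma:j\text{ is an input of }\gamma\}$. For each element $j\ne d$, define its *witness sets* as follows.

| $j$ | Witness sets |
|---|---|
| $z$ or $\bar z$ | $F(j)+o_z$ |
| a wire or a non-output gate | $F(j)$ |
| $o_z$ | $\{z\}$ and $\{\bar z\}$ |
| $\bar\gamma$, for an AND gate | the set of inputs of $\gamma$ |
| $\bar\gamma$, for an OR gate | the singleton of each input of $\gamma$ |

Let $R(j)$ be the set of elements that form a two-element negative clause with $j$. The following facts are read off the table and the procedure.

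(8) Every witness set of $j$ avoids $R(j)+j$ and meets every positive clause containing $j$. When (i)–(iv) adds $j$, the state contains a witness set of $j$. When it removes $j$, the state avoids $R(j)$.

**The weightings.** Take the machines for $D_1$ and $D_2$. They share $t$ and the wires. Their remaining elements form disjoint sets $P_1,P_2$, and we use a subscript to indicate the machine. In particular $\bar t_1\ne\bar t_2$. Write $o_i$ for the output gate for $t$ in machine $i$, and put $U_i=P_i\cup\Omega\cup\{t\}$.

We introduce *adders* $(j,J)$ and *removers* $(j,Q)$.

| $j$ | Sets $J$ | Sets $Q$ |
|---|---|---|
| in $P_1-d_1$ | all witness sets of $j$ | $R_1(j)$ |
| in $P_2-d_2$ | $R_2(j)$ | all witness sets of $j$ |
| a wire | $F_1(j)$ | $F_2(j)$ |
| $t$ | $F_1(t)\cup\{o_1,y_1,\bar t_2\}$ | $F_2(t)\cup\{o_2,y_2,\bar t_1\}$ |

Give every adder and every remover its own new element, its *marker*. Let $U$ consist of $U_1\cup U_2$, all markers and one more element $s$. The clauses on $U$ are those of machine 1, those of machine 2 with their signs reversed, and a positive singleton clause for each marker.

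With an adder $(j,J)$ or a remover $(j,Q)$ whose marker is $\rho$, associate respectively
$$A=\{s,\rho,j\}\cup J,\quad A'=A-j;\qquad B=U-(\{\rho,j\}\cup Q),\quad B'=B+j.$$
For any adder and remover of the same element $j$, the sets $J,Q,\{j\}$ are disjoint. By (8), $J$ meets all positive clauses on $U$ containing $j$, and $Q$ meets all negative ones. Hence changing $j$ in a set that contains $J$ and avoids $Q$ preserves its defect. In particular $A,A'$ have equal defects, and so do $B,B'$.

A *sender set* or *receiver set* $X$ contains $s$ and all adder markers, and no remover marker. In addition:

- for a sender set, $X\cap U_1$ is a state of machine 1 and $X\cap P_2=\{y_2,\bar t_2\}$;
- for a receiver set, $U_2-X$ is a state of machine 2 and $P_1-X=\{y_1,\bar t_1\}$.

We call $X\cap U_1$, respectively $U_2-X$, the *state of $X$*.

All receiver sets have the same defect. Indeed, they satisfy the reversed clauses of machine 2. They satisfy every positive clause of machine 1, since each contains an output gate or a gate companion. Among its negative clauses they violate all except those containing $y_1$ or $\bar t_1$. By complementation, all sender sets also have a common defect.

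Let $\varphi$ give weight one to the initial sender set and weight $N$ to the initial receiver set. Let $\psi$ give these weights to the final sender and receiver sets. Let $\Delta_j$ be the total weight of the final sets containing $j$, minus that of the initial sets containing $j$.

Choose an integer weight at least $M=16N|U|^2$ for every adder and remover so that

(9) the total weight of the adders of $j$, minus that of the removers of $j$, equals $\Delta_j$.

To do this, start with all weights equal to $M$ and raise at most one for each $j$. In $\varphi$ put these weights on the sets $A,B$, and in $\psi$ put them on $A',B'$.

This construction takes polynomial time. Equation (1) follows from (9), since $\Delta_j=0$ for the elements without adders. Every set contains $s$ and misses a marker. Thus $\varphi,\psi$ satisfy the hypotheses of both Lemma 2.1 and Lemma 3.1.

**Claim 1.** *If $G$ has a Hamiltonian path, then full moves lead from $\varphi$ to $\psi$.*

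*Proof.* Let $X$ be a sender or receiver set. If $j\notin X$ and $J\subseteq X$, a move with the adder $(j,J)$ produces $X+j$ and $A'$. If $j\in X$ and $Q\cap X=\emptyset$, a move with the remover $(j,Q)$ produces $X-j$ and $B'$. By (8) and the table of adders and removers, these moves carry out every change needed to traverse an arc or reset $e$, except the departure of $t$ from the state.

Suppose that a sender set $X$ and a receiver set $Y$ have both reached that change, on arcs with the same letter. Each state contains $t$ and avoids its own $y_i$ and $\bar t_i$. The sets $X$ and $Y$ contain the same wires. Therefore $X-Y=\{t\}$, while $d_1\in Y-X$. The move on $X,Y$ produces $X-t$ and $Y+t$, which removes $t$ from both states.

Let $w_1,\dots,w_N$ be a Hamiltonian path. First advance all $N$ receivers together, by moves of size $N$, to the departure of $t$ on the arc $*$. Now let the sender spell (4). Each letter $*$ detaches one receiver. This receiver takes the next letter $(1,w_\ell)$ and waits in a clean state of phase $000$ at $w_\ell$. Later it takes $(2,w_\ell)$, reaches the sink and resets $e$. Finally the sender resets $e$.

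A detached receiver coincides with no other receiver until it reaches the final state. It never returns to phase $101$ on the first arc, and the waiting vertices are distinct.

A traversal or a reset takes at most $|U|$ flips, each with at most $2|U|$ changes. Counting the receivers separately, there are $7N+1$ traversals and resets. So at most $M$ units are drawn from adders and removers altogether, and each always has enough weight. Hence all the moves described are full.

By (9), the unused adders and removers of each $j$ now have equal total weight. Any two corresponding sets $A,B$ are incomparable and satisfy $A\cap B=A'$ and $A\cup B=B'$. Full moves between them exhaust both supplies and give $\psi$. □

**Claim 2.** *If moves of integer sizes lead from $\varphi$ to $\psi$, then $G$ has a Hamiltonian path.*

*Proof.* Split the moves into moves of size one, and regard each unit of weight as a token. With the naming of Lemma 3.1, let token $X$ become $X\cap Y$ and token $Y$ become $X\cup Y$. We say that $X$ *gives* $X-Y$ to $Y$. Every token keeps its defect, and hence its markers. The markers of the giver are therefore among those of the taker.

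A token of an adder can consequently take only from a token of the same adder. So the number of its tokens containing a given element never increases. Since they start at $A$ and end at $A'$, each is always $A$ or $A'$. Similarly, the tokens of a remover are always $B$ or $B'$. It follows that an adder $(j,J)$ can give the sender or a receiver only $j$, and only if that token contains $J$. A remover $(j,Q)$ can take from them only $j$, and only if the token avoids $Q$.

Preservation of defects also gives the following facts at all times.

- The sender $X$ has a state $X\cap U_1$ of machine 1. It avoids $d_1,d_2$ and contains $y_2$.
- Each receiver $Y$ has a state $U_2-Y$ of machine 2. It contains $d_1,d_2$ and avoids $y_1$.

In particular these tokens end in their final states, and a receiver never gives to the sender. In a move between two receivers all four sets have the same defect, so either naming is allowed. Choose one in which $t$ is not given.

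The adder of $t$ requires $y_1$ to be present, so it cannot give to a receiver. The remover of $t$ requires $y_2$ to be absent, so it cannot take from the sender. Only two ways of changing $t$ in a state remain.

*Case 1.* The sender takes $t$ from its adder, or a receiver gives $t$ to its remover. Then $t$ enters the state while $y_i$ belongs to that state.

*Case 2.* The sender $X$ gives a set containing $t$ to a receiver $Y$. Then $y_1\notin X\cup Y$ and $y_2\in X\cap Y$. So $t$ leaves both states, and neither state contains its $y_i$.

Refine the evolution of each token into changes of one element. The intermediate sets have the same defect, so they also define states. In Case 2, change $t$ last in the sender and first in the receiver. By Lemma 3.2, the sender spells a word (4) and each receiver spells a word (5).

For the arcs $e,e'$ used in an occurrence of Case 2, the same lemma and our choice of order give
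$$\lambda(e)\subseteq X\cap Y,\qquad\lambda(e')\cap Y=\emptyset.$$
By (6), their letters agree. Thus the multiset of letters spelled by the sender equals that spelled by all the receivers together.

In the latter multiset, $(1,w)$ and $(2,w)$ occur equally often for each $w$. In (4), each $(2,w)$ occurs exactly once. So the walk $w_1,\dots,w_N$ visits every vertex of $G$ exactly once. □

Claims 1 and 2, with Lemma 2.1, prove Theorem 2.

**Remark 3.3.** The process in Theorem 1 repeats a short loop. Such a description is not available in general. If $G$ is complete, the construction has size polynomial in $k$ and its target is attainable. The sender visits at least $2^k$ different sets, each of which is the image under $\pi$ of a cut in the original sequence. So every sequence of integral steps reaching this target uses at least $2^k$ different cuts.
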